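# EXACT PAIRWISE-FEEDBACK SAMPLING WITH A STACK: RATIONAL TEMPERATURES AND THE MOSSEL–PERES PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A repeated-win rule turns Bradley–Terry comparisons into a Markov chain for the KL-regularized policy without estimating a reward, but only when the inverse temperature is an integer. We determine how far exact sampling of this kind can go. Our samplers do no arithmetic. They are finite lists of procedures that request comparisons and call one another, so their only unbounded memory is a stack.

Finite memory implements exactly the integer inverse temperatures, and an $S$-state acceptance rule approximates the others with optimal error $e^{-\Theta(\sqrt S)}$. A stack implements exactly the rational temperatures. For rational $\tau\le1/2$, an explicit rule uses at most $\lceil1/\tau\rceil+1$ expected comparisons per update, whatever the rewards.

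Our main theorem allows arbitrary preferences. A full-support policy can be sampled exactly with a stack if and only if it is a real-analytic and algebraic function of the preference probabilities. The case of one pair settles the question of Mossel and Peres (2005) on which coins a pushdown automaton can simulate.

## 1 INTRODUCTION

Preference-based alignment usually estimates a reward $r$ and then tilts a reference policy $q$ to obtain

$$\pi^{(\tau)}(s)\propto q(s)e^{r(s)/\tau}.$$

Anonymous (2027) showed that the estimate can be skipped. Their Repeated-Win Pairwise Sampler (RWPS) draws a challenger from $q$ and installs it after $m$ straight wins. Under the Bradley–Terry model, this chain converges to $\pi^{(1/m)}$. Any other temperature must be rounded, and a larger budget does not remove the rounding error. The guarantee is also tied to the preference model.

We ask which policies can be produced exactly by wiring comparisons together. The question needs a restriction on the sampler. With unrestricted computation, a Bernoulli factory can tally wins and evaluate functions of the tallies, which amounts to estimating the preferences. We study the two standard weaker models: finite automata, which include RWPS, and automata with one stack.

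For a single coin of unknown bias $p$, these models were introduced by Mossel & Peres (2005). They proved that finite automata simulate exactly the rational functions $f:(0,1)\to(0,1)$ over $\mathbb Q$. They also proved that a stack simulates only algebraic functions and can simulate $\sqrt p$. They asked whether it can simulate every algebraic function.

We give a complete characterization, for any number of coins. Every analytic algebraic function with values in $(0,1)$ can be simulated, and no non-analytic function can. The temperature problem supplies a key step, because the general construction needs roots of every order.

### 1.1 Contributions

- **Implementable temperatures.** We add an appeal step to RWPS that makes it exact at every rational temperature (Theorem 3.1). Finite memory cannot go beyond integer inverse temperatures, and a stack cannot go beyond rational ones (Theorem 3.2). Theorem 3.3 gives the best finite-state approximation rate.
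- **All implementable policy rules.** Our main result characterizes the output laws of halting stack samplers (Theorem 4.1). Each such law also has a sampler with finite expected cost.
- **Consequences.** We answer the Mossel–Peres question (Corollary 4.2). We also decide implementability for reward-model and equilibrium policies under arbitrary, possibly cyclic, preferences (Corollary 4.3).

### 1.2 Related work

**Comparison-driven sampling.** Fotakis et al. (2022) obtain perfect samples from pairwise comparisons by coupling from the past. Anonymous (2027) analyzes the occupation policy of RWPS and the allocation of updates among prompts. Those analyses apply to our rule as well.

**Bernoulli factories.** Keane & O'Brien (1994) characterize simulation without computational restrictions, and Paes Leme & Schneider (2023) treat several coins. In that setting all positive powers of $p$ are available (see Mendo, 2019), so every temperature can be implemented. Nacu & Peres (2005) show that exponential running-time tails force analyticity. This does not give our necessity result, since a halting stack sampler can have infinite expected running time. We use the Bernoulli race of Dughmi et al. (2017).

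**Stack machines.** The closest work is Mossel & Peres (2005). Flajolet et al. (2011) simulate further algebraic functions using grammars. Occil's problem list singles out $\min(p,1-p)$ and odd prime roots of $p$ as open cases. Positive polynomial systems have only dyadic critical exponents (Banderier & Drmota, 2015), which might suggest that $p^{1/3}$ is impossible. That theorem does not cover systems involving both $p$ and $1-p$. We know of no earlier characterization.

**Real algebraic geometry.** Our approximation step is an analogue of Efroymson's theorem (1982). Its valuation argument is modeled on van den Dries et al. (1994). Appendix A states the algebraic results we use.

## 2 PROBLEM FORMULATION

**Pairwise feedback.** Fix a prompt with responses $[K]$, where $K\ge2$, and a full-support reference policy $q$. Each comparison independently prefers $s$ to $s'$ with probability $p(s,s')=1-p(s',s)\in(0,1)$. Thus the feedback consists of $n=\binom K2$ coins with unknown biases

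$$p\in D:=(0,1)^n.$$

Our general results hold for any $n\ge1$. The Bradley–Terry model is the case $p(s,s')=e^{r(s)}/(e^{r(s)}+e^{r(s')})$. A *policy rule* is a map $\Pi:D\to\Delta([K])$. Write $\beta:=1/\tau$ and $w(p):=\prod_i p_i(1-p_i)$.

**Recursive samplers.** A *recursive sampler* is a finite list of procedures without arguments, one of which is the main procedure. Each procedure is a finite decision tree whose leaves carry return values. An internal node branches on the result of one of three actions:

1. tossing a specified unknown coin;
2. tossing an internal coin of fixed bias;
3. calling a specified procedure, possibly itself.

The sampler *halts* if it returns almost surely for every $p\in D$. Its *cost* is the total number of calls. The number of comparisons is at most a constant times the cost.

Recursive samplers are equivalent to pushdown automata. In one direction, the stack holds return addresses. In the other, make the automaton empty its stack before halting. For each control state and top symbol, define a procedure that runs until that stack position is vacated and returns the new control state. A *finite-state* sampler is an automaton with no stack.

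Whether a finite run has positive probability does not depend on $p\in D$. We may therefore delete the branches and procedures that a halting sampler never uses. In the resulting *reduced* sampler, every procedure returns almost surely and every leaf has positive probability.

**Return equations.** Let $z_{A,o}(p)$ be the probability that procedure $A$ returns $o$. Weight each coin edge by its probability, and each edge on which $B$ returns $u$ by a variable $z_{B,u}$. Let $F_{A,o}(p,z)$ be the sum of the path products over the leaves of $A$ labeled $o$. Call $z$ *normalized* if $\sum_o z_{A,o}=1$ for every $A$. Let $M_{AB}$ be the expected number of calls to $B$ made directly by $A$.

**Proposition 2.1** (Return equations)**.** *The vector $z(p)$ is the limit of the iterates of $F(p,\cdot)$ from $0$, and is the least nonnegative solution of $z=F(p,z)$. If every procedure returns almost surely, it is the only normalized nonnegative solution, and the vector of expected costs is $\sum_{j\ge0}M^j\mathbf 1$.*

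This is standard (Etessami & Yannakakis, 2009; compare Huber, 2019). Appendix B.1 includes the proof. It follows that $z(p)$ is *semialgebraic*: its graph is a finite Boolean combination of polynomial inequalities.

## 3 SINGLE-PROMPT SAMPLER

Assume the Bradley–Terry model in this section. For rational $\beta>0$, write $\beta=m+\theta$, where $m\ge0$ is an integer and $\theta\in(0,1]$. Our rule runs RWPS with $m+1$ comparisons, but a challenger who loses only the last one may appeal. The expression $V\vee V$ means: call $V$, return $1$ if it does, and otherwise return the result of a second call.

**Algorithm 1** Repeated wins with appeal

**Require:** incumbent $s$, reference policy $q$, inverse temperature $m+\theta$

1. Draw $s'\sim q$. If $s'=s$, keep $s$. Otherwise, each toss below compares $s'$ with $s$.
2. Toss $m$ times, and reject $s'$ if it loses any toss.
3. Toss once more, and accept $s'$ if it wins.
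4. Otherwise, accept $s'$ exactly when $V_\theta$ returns $1$.

The appeal procedures are:

- $V_t$ for $0<t\le\frac12$: With probability $\frac12$, return $V_{2t}$. Otherwise toss, returning $1$ on a win and $V_t\vee V_t$ on a loss.
- $V_t$ for $\frac12<t<1$: With probability $\frac12$, return $0$. Otherwise toss, returning $V_{2t-1}$ on a win and $V_t\vee V_t$ on a loss.
- $V_1$: Return $0$.

Only finitely many indices occur, because $\theta$ is rational. For example, the cube root uses just $V_{1/3}$ and $V_{2/3}$. The procedures do not depend on $K$, $q$ or $r$.

**Theorem 3.1** (Exact rational temperatures)**.** *A challenger with win probability $p$ is accepted with probability $p^\beta$, after at most $\lceil\beta\rceil+p^{\beta-2}$ expected comparisons. The resulting chain has a strictly positive kernel and is reversible with respect to $\pi^{(\tau)}$.*

Appendix B.2 gives the proof. The objective-gap and allocation theorems of Anonymous (2027) use only these properties of the kernel. Counted in updates, they therefore hold for Algorithm 1 at the requested temperature.

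**Necessity.** A general *update rule* has finitely many persistent states, each labeled by a response. From each state, a halting sampler selects the next one. The rule *implements* $\tau$ if, from a fixed initial state, its expected occupation policy converges to $\pi^{(\tau)}$ for every $r$.

**Theorem 3.2** (Implementable temperatures)**.** *Fix $K$ and $q$. Some update rule with finite-state samplers implements $\tau$ if and only if $1/\tau$ is an integer. Some update rule with recursive samplers implements $\tau$ if and only if $\tau$ is rational.*

**Finite-state approximation.** An *$S$-state acceptance rule* replaces lines 2–4 by a randomized finite automaton with at most $S$ non-halting states, each making one toss. We require it to halt and to accept with positive probability $a(p)$. Let $\pi^a$ be the resulting stationary policy, and let $q_{\min}:=\min_s q(s)$.

**Theorem 3.3** (Optimal discretization error)**.** *For every non-integer $\beta>0$, as $S\to\infty$,*

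$$\inf_{S\text{-state rules}}\ \sup_{K,q,r}\ q_{\min}\|\pi^a-\pi^{(\tau)}\|_{\rm TV}=e^{-\Theta(\sqrt S)},$$

*with constants depending only on $\beta$.*

The proofs are in Appendices B.3 and B.4.

## 4 EXACT SAMPLING OF GENERAL POLICY RULES

We now drop the Bradley–Terry assumption and ask for an exact draw from $\Pi(p)$.

### 4.1 The characterization

A function $f:D\to\mathbb R$ is *algebraic* if $Q(p,f(p))\equiv0$ for some nonzero real polynomial $Q$. It is algebraic *over $\mathbb Q$* if $Q$ can be taken to have rational coefficients. A real-analytic algebraic function is called a *Nash function*. No regularity is required at the boundary of $D$.

**Theorem 4.1** (Implementable policy rules)**.** *For $\Pi:D\to\Delta([K])$, the following are equivalent.*

1. *Some halting recursive sampler has output law $\Pi(p)$ for every $p\in D$.*
2. *Some recursive sampler has this output law and expected cost at most $Cw(p)^{-N}$, for constants $C,N$.*
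3. *Each coordinate $\Pi_s$ is identically zero or is a strictly positive Nash function.*

*When these conditions hold, the sampler can be chosen without internal coins if and only if every $\Pi_s$ is algebraic over $\mathbb Q$.*

*Proof sketch.* Analyticity can fail only if some perturbation of the return distributions reproduces itself through the return equations. The Fisher information of a return value is at most the total information in the calls that produced it. Halting forces equality, and equality forces the perturbation to vanish.

For the converse, a killed branching process simulates $\delta^2+u$ even when $\delta$ changes sign. The Positivstellensatz then lets us subtract one simulated quantity from any strictly larger one. A subcritical branching process solves polynomial systems with small coefficients. Together with the roots from Algorithm 1, these operations approximate any continuous semialgebraic function, with error vanishing at the boundary to any prescribed order. For a Nash function, the rescaled error itself solves a system with small coefficients, so one more recursion removes it. Appendices C and D give the full proof. □

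### 4.2 Consequences

The automata of Mossel and Peres use one unknown coin and no internal coins. Theorem 4.1 with $n=1$ and two outputs gives the following.

**Corollary 4.2** (The Mossel–Peres problem)**.** *A pushdown automaton simulates $f:(0,1)\to(0,1)$ if and only if $f$ is real-analytic on $(0,1)$ and algebraic over $\mathbb Q$.*

Thus $p^{1/3}$ can be simulated, as can analytic branches that are not expressible by radicals. The algebraic functions $\min(p,1-p)$ and $\frac12+\frac14(2p-1)^{1/3}$ cannot, although both have unrestricted Bernoulli factories.

For the next result, let $\widehat r(p)$ be the reward fitted from unlimited data. It maximizes

$$\sum_{s\ne s'}p(s,s')\log\frac{e^{r(s)}}{e^{r(s)}+e^{r(s')}}\quad\text{subject to }r(K)=0. \tag{1}$$

Following Munos et al. (2024), the *equilibrium policy* with penalty $\Omega$ solves the zero-sum game with payoff

$$\sum_{s,s'}\pi(s)\pi'(s')p(s,s')-\tau\Omega(\pi)+\tau\Omega(\pi'),\qquad p(s,s):=\tfrac12.$$

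**Corollary 4.3** (Alignment rules under arbitrary preferences)**.** *An exact recursive sampler exists:*

- *for the reward-model policy $\Pi\propto qe^{\widehat r(p)/\tau}$, if and only if $\tau$ is rational;*
- *for the equilibrium policy with $\Omega(\pi)=\mathrm{KL}(q\|\pi)$, at every $\tau>0$;*
- *for the equilibrium policy with $\Omega(\pi)=\mathrm{KL}(\pi\|q)$, at no $\tau>0$.*

Appendix D.5 gives the proof.

## 5 CONCLUSION

The integer restriction in RWPS is shared by every finite-state sampler. One stack removes it for exactly the rational temperatures. More generally, a stack implements exactly those full-support policy rules that are analytic and algebraic.

Algorithm 1 is explicit and inexpensive for $\tau\le1/2$. The general construction is an existence result, and we give no useful bounds on its size or on $C$ and $N$ in terms of $K$. Such bounds remain open, as does the characterization for a single counter in place of a stack.

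## REFERENCES

Anonymous. Adaptive pairwise-feedback sampling for multi-prompt KL-regularized policies. ICLR submission, 2027.

C. Banderier and M. Drmota. Formulae and asymptotics for coefficients of algebraic functions. *Combinatorics, Probability and Computing*, 24, 2015.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

L. Devroye. A triptych of discrete distributions related to the stable law. *Statistics & Probability Letters*, 18, 1993.

L. van den Dries, A. Macintyre, and D. Marker. The elementary theory of restricted analytic fields with exponentiation. *Annals of Mathematics*, 140, 1994.

S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. In *STOC*, 2017.

G. Efroymson. The extension theorem for Nash functions. In *Lecture Notes in Mathematics* 959, 1982.

A. Engler and A. Prestel. *Valued Fields*. Springer, 2005.

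K. Etessami and M. Yannakakis. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *Journal of the ACM*, 56, 2009.

P. Flajolet, M. Pelletier, and M. Soria. On Buffon machines and numbers. In *SODA*, 2011.

D. Fotakis, A. Kalavasis, and C. Tzamos. Perfect sampling from pairwise comparisons. In *NeurIPS*, 2022.

M. Huber. Designing perfect simulation algorithms using local correctness. arXiv:1907.06748, 2019.

M. Keane and G. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4, 1994.

L. Mendo. An asymptotically optimal Bernoulli factory for certain functions that can be expressed as power series. *Stochastic Processes and their Applications*, 129, 2019.

E. Mossel and Y. Peres. New coins from old: Computing with unknown bias. *Combinatorica*, 25, 2005.

R. Munos et al. Nash learning from human feedback. In *ICML*, 2024.

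Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15, 2005.

P. Occil. Open questions on the Bernoulli factory problem. Online notes.

R. Paes Leme and J. Schneider. Multiparameter Bernoulli factories. *Annals of Applied Probability*, 33, 2023.

H. Stahl. Best uniform rational approximation of $x^\alpha$ on $[0,1]$. *Acta Mathematica*, 190, 2003.

## A NOTATION AND STANDARD RESULTS

Let $\mathcal C$ be the ring of continuous semialgebraic functions on $D$. A *gauge* is a function $cw^N$ with $c>0$ and integer $N\ge0$. Facts F1–F5 are from Bochnak et al. (1998).

**F1. Definability** (Chapters 2, 5 and 8). Sets defined by first-order formulas over the ordered field $\mathbb R$ are semialgebraic, and quantifier elimination preserves rational coefficients. A nonempty semialgebraic set defined over $\mathbb Q$ contains a point with algebraic coordinates. Semialgebraic functions are algebraic, over $\mathbb Q$ if they are defined over $\mathbb Q$. Nash functions on $D$ are semialgebraic.

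**F2. Growth** (Proposition 2.6.2). A continuous semialgebraic function on a closed semialgebraic set has polynomial growth. Consequently, if $Z$ is semialgebraic and closed in $D$, and $g\in\mathcal C$ is positive on $Z$, then $g$ exceeds some gauge on $Z$. To see this, apply the growth bound to $1/g$ on $\{(p,1/w(p)):p\in Z\}$.

**F3. Finiteness** (Theorem 2.7.2). An open semialgebraic set is a finite union of sets $\{h_1>0,\dots,h_l>0\}$, with $h_i$ polynomials.

**F4. Krivine–Stengle Positivstellensatz** (Corollary 4.4.3). Let $X$ be defined by polynomial equations and finitely many polynomial inequalities $h_i\ge0$. Let $\mathcal T$ consist of finite sums of squares multiplied by products of the $h_i$. If a polynomial $G$ is positive on $X$, then $s_1G=1+s_2$ on $X$ for some $s_1,s_2\in\mathcal T$.

**F5. Artin–Mazur** (Theorem 8.4.4). If $f$ is Nash on $D$, there is a Nash map $\xi:D\to\mathbb R^k$ with $\xi_1=f$ whose graph lies in a nonsingular $n$-dimensional real algebraic set.

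**F6. Real closed fields** (Engler & Prestel, 2005, Theorem 4.3.7). An ordered field with a convex valuation ring is real closed if the residue field is real closed, the value group is divisible, and the valuation is henselian. The last condition means that simple roots of residue polynomials lift to roots. A real closed field has no proper ordered algebraic extension.

## B PROOFS FOR THE SAMPLER AND TEMPERATURE RESULTS

### B.1 Return equations

*Proof of Proposition 2.1.* The $j$th iterate of $F(p,\cdot)$ from $0$ lists the probabilities of returning each value within recursion depth $j$. These increase to $z(p)$. By monotonicity, every nonnegative solution dominates all the iterates, and hence dominates $z(p)$. If both vectors are normalized, they are equal.

Each call runs independently of the past. When all calls return, the expected number of calls to $B$ at depth $j$ below $A$ is therefore $(M^j)_{AB}$. □

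### B.2 Correctness and cost of the appeal

*Proof of Theorem 3.1.* **Step 1: Termination.** Let $b$ be the denominator of $\theta$. The map $t\mapsto2t-1$ doubles $1-t$, so any occurring index $t<1$ reaches $(0,\frac12]$ within $b$ applications. With probability at least $(p/2)^{b+1}$, a call to $V_t$ therefore produces a $1$ within $b+1$ calls. All active calls then return $1$. Calls to $V_1$ return at once, and each other call makes at most one of them. Hence the cost has a geometric tail.

**Step 2: The return probability.** The return equations for $v_t=\Pr(V_t=1)$ simplify to $v_1=0$ and

$$2pv_t+(1-p)v_t^2=\begin{cases}p+v_{2t},&t\le\frac12,\\ p\,v_{2t-1},&\frac12<t<1.\end{cases}$$

Substituting $v_t=(p^t-p)/(1-p)\in[0,1]$ makes both sides equal to $(p^{2t}-p^2)/(1-p)$. By Proposition 2.1, these are the true probabilities. The acceptance probability is $p^m(p+(1-p)v_\theta)=p^\beta$.

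**Step 3: The number of comparisons.** Let $c_t<\infty$ be the expected number of tosses made by $V_t$, including those in nested calls. For $t<1$, it calls itself directly $(1-p)(2-v_t)/2$ times on average. Thus

$$(p+p^t)c_t=\begin{cases}1+c_{2t},&t\le\frac12,\\ 1+p\,c_{2t-1},&\frac12<t<1.\end{cases}$$

Put $e_t=c_t/p^t$, and let $t'$ be the index on the right. Both cases become

$$(p^{1+t}+p^{2t})e_t=1+p^{2t}e_{t'}.$$

Since $e_1=0$, evaluating at an index maximizing $e_t$ gives $\max_t e_t\le p^{-2}$. The expected total is at most $m+1+p^mc_\theta\le\lceil\beta\rceil+p^{\beta-2}$.

**Step 4: Stationarity.** For $s\ne s'$, the kernel is $P(s,s')=q(s')p(s',s)^\beta>0$. Also $P(s,s)\ge q(s)$. The flow $\pi^{(\tau)}(s)P(s,s')$ is proportional to

$$q(s)q(s')\left(\frac{e^{r(s)+r(s')}}{e^{r(s)}+e^{r(s')}}\right)^\beta,$$

which is symmetric. □

### B.3 Classifying the exact temperatures

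*Proof of Theorem 3.2.* Algorithm 1 proves sufficiency, and it is finite-state when $\beta$ is an integer.

For necessity, take $r=(\log x,0,\dots,0)$. Every comparison is then a fair coin or a coin of bias $x/(1+x)$. The transition probabilities of the update rule are semialgebraic in $x$. For finite-state samplers they solve linear absorption equations, so they are rational in $x$.

The support of the transition matrix does not depend on $x$. For a fixed support, its Cesàro limit is a rational function of its entries, being built from absorption probabilities and stationary laws of recurrent classes. The limiting odds of response 1 are $x^\beta q(1)/(1-q(1))$. Hence $x^\beta$ is algebraic, and is rational in the finite-state case.

For irrational $\beta$, the functions $x^{i+j\beta}$ are linearly independent, so $x^\beta$ is not algebraic. If $x^\beta$ is rational, its order at zero is an integer. □

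### B.4 Approximating the remaining temperatures

*Proof of Theorem 3.3.* **Upper bound.** Write $\beta=m+\theta$ with $0<\theta<1$, and let $W\sim\mathrm{Beta}(\theta,1-\theta)$. The moments of $1-W$ are the Taylor coefficients of $(1-y)^{\theta-1}$. Expanding a geometric series gives

$$p^\theta=\mathbb E\,\psi_p(W),\qquad \psi_p(t):=\frac{p}{p+t(1-p)}.$$

This is the beta-geometric representation of the Sibuya law (see Devroye, 1993). One state realizes $\psi_p(t)$: accept on a win, and after a loss reject with probability $t$ and otherwise repeat.

On each interval $(2^{-j},2^{1-j}]$ with $1\le j\le L$, use Gauss quadrature to replace the law of $W$ by at most $L$ atoms with the same moments of order below $L$. We have $|\psi_p|\le1$ on the right half-plane. By Cauchy's estimates, its Taylor polynomial of degree $L-1$ at the interval's midpoint has error at most $\frac32 3^{-L}$ on that interval. Move the remaining mass $\Pr(W\le2^{-L})=O(2^{-\theta L})$ to one atom.

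Prefixing $m$ required wins gives a rule with $m+L^2+1$ states and

$$\epsilon:=\sup_p|a(p)-p^\beta|=O(2^{-\theta L}).$$

The rows of its kernel are within $\epsilon$ of the exact rows in total variation. From every state, the exact kernel moves to a fixed best response with probability at least $2^{-\beta}q_{\min}$. Therefore

$$\|\pi^a-\pi^{(\tau)}\|_{\rm TV}\le\epsilon+(1-2^{-\beta}q_{\min})\|\pi^a-\pi^{(\tau)}\|_{\rm TV},$$

which proves the upper bound.

**Lower bound.** Take $K=2$, uniform $q$, and $x=e^{r(1)-r(2)}\in(0,1]$. By Cramer's rule, $a$ is rational of degree at most $S$. The stationary odds $R(x)=a(p)/a(1-p)$, where $p=x/(1+x)$, have degree at most $2S$.

If the total-variation error is always at most $\epsilon\le1/4$, then $|R(x)-x^\beta|\le16\epsilon$, since $y/(1-y)$ is 16-Lipschitz on $[0,3/4]$. Stahl (2003) proves that the best uniform error for $x^\beta$ on $[0,1]$ among rational functions of degree $k$ is asymptotic to $4^{1+\beta}|\sin\pi\beta|e^{-2\pi\sqrt{\beta k}}$. Take $k=2S$. □

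## C PROOF OF ANALYTICITY

*Proof of Theorem 4.1, (1) ⇒ (3).* Reduce the sampler. Its return probabilities are then positive and semialgebraic, so only analyticity remains.

Fix $p$, and write $z=z(p)$ and $J=\partial_zF(p,z)$. Define $(\Sigma v)_A=\sum_ov_{A,o}$. Summing over the leaves of each tree shows that $F(p,\cdot)$ preserves the affine space $\{\Sigma z=\mathbf 1\}$.

By Lemma C.2 below, $\mathrm{Id}-J$ is invertible on $\ker\Sigma$. The analytic implicit function theorem gives a normalized solution of the return equations that is analytic near $p$. It is positive near $p$, so Proposition 2.1 identifies it with the true return probabilities. □

**Lemma C.1** (No supercritical recursion)**.** *The spectral radius of $M$ is at most $1$.*

*Proof.* Suppose the nonnegative matrix $J$ has spectral radius $\rho>1$. Choose $v\ge0$, $v\ne0$, with $Jv=\rho v$. For small $\epsilon>0$, we have $z-\epsilon v\ge0$ and

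$$F(p,z-\epsilon v)\le z-\epsilon v.$$

Where $v$ is positive, this follows by Taylor expansion. Where $v$ vanishes, it follows by monotonicity. All iterates from $0$ are then bounded by $z-\epsilon v$, contradicting Proposition 2.1.

Next, $\sum_o\partial F_{A,o}/\partial z_{B,u}$ is the sum of the probabilities of reaching the nodes of $A$ that call $B$. This equals $M_{AB}$, so $\Sigma J=M\Sigma$. Since $\Sigma$ is onto, every eigenvalue of $M$ is an eigenvalue of $J$. □

**Lemma C.2** (No neutral perturbation)**.** *If $Jv=v$ and $\Sigma v=0$, then $v=0$.*

*Proof.* **Step 1: An information inequality.** Put

$$\phi(A,o)=\frac{v_{A,o}}{z_{A,o}},\qquad I_A=\sum_oz_{A,o}\phi(A,o)^2.$$

In a run of $A$, let $O_A$ be the return value. Let $T_A$ be the sum of $\phi(B,u)$ over its direct calls, where $B$ is the procedure called and $u$ is its result. Differentiating the path products gives

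$$(Jv)_{A,o}=\mathbb E[T_A\mathbf 1\{O_A=o\}].$$

Hence $\mathbb E[T_A\mid O_A]=\phi(A,O_A)$.

Since $\Sigma v=0$, a call to $B$ contributes a term with mean zero and variance $I_B$, conditionally on the past. Thus $\mathbb ET_A^2=(MI)_A$, and

$$(MI)_A-I_A=\mathbb E\big(T_A-\phi(A,O_A)\big)^2\ge0. \tag{2}$$

**Step 2: Equality.** Suppose $v\ne0$. Choose a strongly connected component $\Gamma$ of the call graph on which $v$ is nonzero, such that $v$ vanishes on every other component reachable from $\Gamma$.

Let $\ell>0$ be a left Perron vector of the block of $M$ indexed by $\Gamma$. Its eigenvalue $\rho$ is at most $1$ by Lemma C.1. For a single procedure that never calls itself, take $\ell=1$ and $\rho=0$. Then

$$\sum_{A\in\Gamma}\ell_A\big((MI)_A-I_A\big)=(\rho-1)\sum_{A\in\Gamma}\ell_AI_A\le0.$$

By (2), $\phi(A,O_A)=T_A$ on every path of every $A\in\Gamma$.

**Step 3: Induction.** In a finite run of $A\in\Gamma$, each direct call either leaves $\Gamma$ and contributes zero, or is a shallower run in $\Gamma$. Induction on depth gives $\phi(A,O_A)=0$. Every return value arises in some finite run, so $v$ vanishes on $\Gamma$, a contradiction. □

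## D PROOFS FOR THE GENERAL CONSTRUCTION

**Common notation.** Let $\mathcal B$ be the set of functions $D\to(0,1]$ that are the success probability of a recursive sampler with finite expected cost at every $p$. Define

$$\mathcal W:=\{a/b:a,b\in\mathcal B\},\qquad \mathcal R:=\{g-h:g,h\in\mathcal W\}.$$

A finite expected number of calls to such samplers has finite expected cost, by Wald's identity. We use this whenever we substitute a sampler for a coin.

The class $\mathcal B$ is closed under products and averages. By Theorem 3.1, it is also closed under positive rational powers. Hence $\mathcal W$ is closed under sums, products, quotients and rational powers. It contains the positive constants, every $p_i$ and $1-p_i$, and all gauges. So $\mathcal R$ is a ring containing $\mathcal W$ and all polynomials. By Appendix C, $\mathcal R\subset\mathcal C$.

Given $g_1,\dots,g_l\in\mathcal W$, a *race* returns $i$ with probability $g_i/\sum_jg_j$. To run it, write $g_i=a_i/b$ with a common denominator, choose $i$ uniformly, and toss an $a_i$-coin. Return $i$ on success and otherwise repeat.

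*Proof of Theorem 4.1, (3) ⇒ (2) ⇒ (1).* By Lemma D.5 below, each nonzero $\Pi_s$ belongs to $\mathcal R$. By Lemma D.2, it belongs to $\mathcal W$. A race therefore samples $\Pi(p)$ with finite expected cost.

After reduction, the expected costs are the entries of $(\mathrm{Id}-M)^{-1}\mathbf 1$. They belong to $\mathcal C$, so F2 bounds them by $Cw^{-N}$. Finite expected cost implies halting. Appendix D.4 proves the assertion about internal coins. □

### D.1 Subtraction and small polynomial systems

**Lemma D.1** (Squares)**.** *If $\delta\in\mathcal R$ and $u\in\mathcal W$, then $\delta^2+u\in\mathcal W$.*

*Proof.* Write $\delta=\delta_+-\delta_-$ with $\delta_\pm\in\mathcal W$. The functions

$$c_2=1+\delta_++u,\qquad c_1=\frac u{c_2},\qquad c_0=1+\delta_-+\frac{u(\delta_++u)}{c_2}$$

belong to $\mathcal W$ and satisfy $c_2-c_1-c_0=\delta$.

Let procedure $Y$ run a race with weights $c_0,c_1,c_2$ and return $0$, $1$ or $Y\vee Y$, respectively. Each call ends the whole recursion with probability at least $c_1/(c_0+c_1+c_2)$, so the expected cost is finite. Its success probability $y>0$ satisfies

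$$(c_0+c_1+c_2)y=c_1+c_2(2y-y^2).$$

Thus $(c_2y)^2=u+\delta c_2y$, and

$$\tfrac12\big(\delta+\sqrt{\delta^2+4u}\big)=c_2y\in\mathcal W.$$

Add the same expression for $-\delta$, square, and replace $u$ by $u/4$. □

**Lemma D.2** (Subtraction)**.** *Every strictly positive $g\in\mathcal R$ belongs to $\mathcal W$.*

*Proof.* After clearing denominators, we may assume $g=a-b$ with $a,b\in\mathcal B$. Take reduced samplers for $a$ and $b$, with combined return equations $z=F(p,z)$. Each of their procedures is called with positive probability and so has finite expected cost. Hence every $z_{A,o}(p)$ belongs to $\mathcal B$. Consider

$$X=\{(p,t,z):\ p_i\ge0,\ 1-p_i\ge0,\ z\ge0,\ tw(p)=1,\ \Sigma z=\mathbf 1,\ z=F(p,z)\}.$$

By Proposition 2.1, $X$ is exactly $\{(p,1/w(p),z(p)):p\in D\}$. On $X$, the function $g$ is a difference $G$ of two coordinates, and $G>0$. By F4, $s_1G=1+s_2$ with $s_1,s_2\in\mathcal T$. It follows that

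$$(1+s_1+s_2)G=1+s_2+s_1G^2\quad\text{on }X.$$

It suffices to show that $1+s\in\mathcal W$ for each $s\in\mathcal T$, viewed as a function of $p$. Write $s=\sum_{j=1}^lc_j\delta_j^2$ with $c_j\in\mathcal W$ and $\delta_j\in\mathcal R$. Lemma D.1 gives

$$1+s=\sum_{j=1}^lc_j\Big(\delta_j^2+\frac1{lc_j}\Big)\in\mathcal W.\qquad\square$$

For $k,d\ge1$, put $L=\binom{k+d}{d}$ and $\kappa=\kappa(k,d)=1/(2dL)$.

**Lemma D.3** (Small systems)**.** *For $1\le i\le k$, let $G_i(u)=\sum_{|\alpha|\le d}g_{i\alpha}u^\alpha$, where $|g_{i\alpha}|<\kappa$. Then $u=G(u)$ has a unique solution in $[-1,1]^k$. It is a Lipschitz semialgebraic function of the coefficients and satisfies $\|u\|_\infty\le2\|G(0)\|_\infty$. If the coefficients belong to $\mathcal R$ and obey the bound throughout $D$, then each $u_i\in\mathcal R$.*

*Proof.* The map $G$ sends the cube into itself and has Lipschitz constant at most $dL\kappa=1/2$ in the sup norm. The contraction principle and F1 give the first assertions.

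By Lemma D.2, $\kappa\pm g_{i\alpha}\in\mathcal W$. A race therefore produces a random sign with mean $g_{i\alpha}/\kappa$. Define a sign-valued procedure $U_i$ as follows. Select each $\alpha$ with probability $\kappa$, and return the corresponding sign multiplied by the results of $\alpha_j$ calls to $U_j$, for every $j$. With the remaining probability, return a fair sign.

The expected number of direct recursive calls is at most $1/2$, so the expected cost is finite. The means solve $u=G(u)$. Hence $u_i=2\Pr(U_i=1)-1\in\mathcal R$. □

### D.2 Approximation up to the boundary

Let $\mathcal A$ consist of those $f\in\mathcal C$ such that, for every positive $\epsilon\in\mathcal C$, some $a\in\mathcal R$ satisfies $|f-a|<\epsilon$ on $D$.

**Lemma D.4** (Approximation)**.** $\mathcal A=\mathcal C$.

*Proof.* **Step 1: Closure properties.** The set $\mathcal A$ is a ring. It contains every function in $\mathcal C$ that its members approximate in the above sense. It is also closed under three operations.

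- *Reciprocals of positive functions.* If $f>0$ and $|f-a|<\min(f/2,\epsilon f^2/2)$, then $a\in\mathcal W$ by Lemma D.2, and $|1/f-1/a|<\epsilon$.
- *The maps $f\mapsto|f|^{1/j}$.* Let $|f-a|<\eta$ for a gauge $\eta$. Then $(a^2+\eta^2)^{1/(2j)}\in\mathcal W$ is within $(2\eta)^{1/j}$ of $|f|^{1/j}$. By F2, this can be made smaller than $\epsilon$. The case $j=1$ also gives maxima and minima.
- *Solutions of small systems with coefficients bounded by $\kappa/2$.* Approximate the coefficients and use Lemma D.3.

Fix $f\in\mathcal C$ and a positive $\epsilon\in\mathcal C$. We claim that finitely many of the open sets $U_a=\{|f-a|<\epsilon\}$, $a\in\mathcal A$, cover $D$. Suppose they do not.

**Step 2: An ordered field.** The sets $D\setminus U_a$ have the finite intersection property. Extend them to a maximal family $\mathcal Z$ of relatively closed semialgebraic subsets of $D$ with that property. Maximality has three standard consequences for such sets:

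- $\mathcal Z$ is closed under finite intersections and supersets;
- if a finite union belongs to $\mathcal Z$, so does one of its terms;
- a set outside $\mathcal Z$ is disjoint from some member of $\mathcal Z$.

Identify functions in $\mathcal C$ that agree on a member of $\mathcal Z$, and call the quotient ring $\mathbb G$. It is totally ordered by declaring $[g]\ge0$ when $\{g\ge0\}\in\mathcal Z$.

If $[g]\ne0$, then $g$ has no zero on some $Z\in\mathcal Z$. By F2, $g^2\ge\eta$ on $Z$ for a gauge $\eta$. Thus $g/\max(g^2,\eta)$ represents an inverse of $[g]$, and it lies in $\mathcal A$ if $g$ does. So $\mathbb G$ is an ordered field, and the image $\mathbb F$ of $\mathcal A$ is a subfield containing $\mathbb R$.

**Step 3: The field $\mathbb F$ is real closed.** Let $\mathcal O\subset\mathbb F$ be the convex valuation ring of elements bounded by a real number. Its residue field is $\mathbb R$. Its value group is divisible, because positive elements have roots of every order.

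Let $Q\in\mathcal O[y]$ have degree $d$, and let $a\in\mathbb R$ be a simple root of its residue polynomial. For real $\eta>0$, the equation $Q(a+\eta u)=0$ reads

$$u=g_0+\sum_{j=2}^dg_ju^j,\qquad g_j=-\frac{\eta^{j-1}Q^{(j)}(a)}{j!\,Q'(a)}.$$

Here $g_0$ is infinitesimal. For small $\eta$, all coefficients are bounded by $\kappa(1,d)/2$. Choose representatives in $\mathcal A$ and truncate them to this bound, which preserves their classes. Step 1 gives a solution $u\in\mathbb F$ with $|u|\le2|g_0|$. Thus the root lifts, and F6 applies.

**Step 4: The class $[f]$ is algebraic over $\mathbb F$.** By the Hilbert basis theorem, there is a minimal real algebraic set $V$ with $V\cap D\in\mathcal Z$. By minimality, a polynomial in $p$ with class zero vanishes on $V$.

Write the graph of $f$ over $V\cap D$ as a finite union of nonempty pieces. Each can be taken to be cut out of $V\times\mathbb R$ by one polynomial equation $Q_i(p,y)=0$ and some strict inequalities. No $Q_i$ vanishes on all of $V\times\mathbb R$, since its piece would then contain a vertical interval. Hence each $Q_i$ defines a nonzero polynomial in $\mathbb F[y]$.

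The closed sets $\{p\in D:Q_i(p,f(p))=0\}$ cover $V\cap D$, so one belongs to $\mathcal Z$. Therefore $[f]$ is algebraic over $\mathbb F$, and F6 gives $[f]\in\mathbb F$. This means that $f=a$ on a member of $\mathcal Z$ for some $a\in\mathcal A$. That member is disjoint from $D\setminus U_a$, a contradiction. The claim follows.

**Step 5: Gluing.** Let $U_{a_1},\dots,U_{a_l}$ cover $D$. By F3, $U_{a_i}=\{\chi_i>0\}$, where $\chi_i$ is a sum of products of positive parts of polynomials. Thus $0\le\chi_i\in\mathcal A$. The function $\sum_i\chi_ia_i/\sum_i\chi_i$ belongs to $\mathcal A$ and is within $\epsilon$ of $f$. Since $\epsilon$ was arbitrary, $f\in\mathcal A$. □

### D.3 Removing the approximation error

**Lemma D.5** (Exactness)**.** *Every Nash function $f$ on $D$ belongs to $\mathcal R$.*

*Proof.* **Step 1: Nondegenerate equations.** Take $\xi$ from F5. Let $Q(p,y)$ list generators of the ideal of the algebraic set, and let $d\ge2$ bound their degrees. Put $\kappa=\kappa(k,d)$.

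By nonsingularity, the kernel of the Jacobian of $Q$ at $(p,\xi(p))$ is the tangent space of the graph. This space contains no nonzero vertical vector, so $\partial_yQ(p,\xi(p))$ is injective. Its least singular value $\sigma$ is a positive member of $\mathcal C$.

Choose a positive $H\in\mathcal C$ that bounds, on $\|y-\xi(p)\|_\infty\le1$, the norms of all $y$-derivatives of $Q$ and the Lipschitz constants of $Q$ and $\partial_yQ$ with respect to $\|y\|_\infty$.

**Step 2: Rescaling.** By F2 and Lemma D.4, there are a gauge $\eta$ and $a\in\mathcal R^k$ with

$$\eta\le\min\Big\{1,\frac{\kappa\sigma}{4H}\Big\},\qquad \|a-\xi\|_\infty\le\eta^2.$$

The matrix $B=\partial_yQ(p,a)$ has least singular value at least $\sigma/2$. By Lemma D.2, $\det(B^\top B)\in\mathcal W$. Hence $B^+=(B^\top B)^{-1}B^\top$ has entries in $\mathcal R$, and its norm is at most $2/\sigma$.

Put $u=(\xi-a)/\eta\in[-1,1]^k$. Expanding $\eta^{-1}B^+Q(p,a+\eta u)=0$ gives

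$$u=-\frac{B^+Q(p,a)}\eta-\sum_{2\le|\alpha|\le d}\frac{\eta^{|\alpha|-1}}{\alpha!}B^+\partial_y^\alpha Q(p,a)\,u^\alpha. \tag{3}$$

All coefficients belong to $\mathcal R$. Since $\|Q(p,a)\|\le H\eta^2$, each is bounded by $2H\eta/\sigma\le\kappa/2$. Lemma D.3 gives $u\in\mathcal R^k$, and so $f=a_1+\eta u_1\in\mathcal R$. □

### D.4 Removing the internal coins

*Proof of the last assertion of Theorem 4.1.* Without internal coins, the return equations have integer coefficients. By F1, the output probabilities are algebraic over $\mathbb Q$.

Conversely, suppose $Q(p,\Pi_s(p))=0$ with $0\ne Q\in\mathbb Q[p,y]$. Take a cylindrical decomposition over $\mathbb Q$ adapted to $Q$ and $D$. Over each open cell, the continuous function $\Pi_s$ coincides with one root section. Its graph is the closure in $D\times\mathbb R$ of these sections, so it is defined over $\mathbb Q$.

Fix a reduced sampler satisfying (2), and regard its internal biases as variables in $(0,1)$. Require that, for every $p\in D$:

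- the least nonnegative solution of the return equations is normalized;
- its main component is $\Pi(p)$;
- the equation $v=\mathbf 1+Mv$ has a nonnegative solution.

This is a satisfiable first-order condition over $\mathbb Q$. By F1, it has a solution with algebraic biases. By Proposition 2.1, the resulting sampler is correct and has finite expected cost.

An algebraic bias $b\in(0,1)$ is a simple root of a rational polynomial. Apply (3) with $\xi=b$ and rational constants $a,\eta$, chosen also so that $a\pm\eta\in(0,1)$. The procedure of Lemma D.3 then uses only rational biases and returns a sign $U$ with mean $(b-a)/\eta$. Tossing a coin of bias $a+\eta U$ gives a $b$-coin.

Rational biases come from fair bits by rejection. Fair bits come from an unknown coin by von Neumann's method: toss pairs until they differ and return the first result. Each substitution has finite expected cost. □

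### D.5 Alignment rules

*Proof of Corollary 4.3.* **Reward-model policy.** The objective (1) has negative definite Hessian and tends to $-\infty$ at infinity. Its maximizer is unique, and is analytic in $p$ by the implicit function theorem. The first-order conditions are rational in $p$ and the $e^{r(s)}$, so each $e^{\widehat r(s)}$ is Nash. For rational $\tau$, the policy is therefore Nash and positive.

On the Bradley–Terry instances of Appendix B.3, $\widehat r=r$. The argument there excludes irrational $\tau$.

**Equilibrium policies.** For either penalty, strict convexity and the infinite slope at the boundary give a unique equilibrium, which is symmetric and has full support. Write $(p\pi)(s)=\sum_{s'}p(s,s')\pi(s')$.

For $\Omega(\pi)=\mathrm{KL}(q\|\pi)$, the equilibrium is characterized by the condition that $(p\pi)(s)+\tau q(s)/\pi(s)$ is constant in $s$. This condition is semialgebraic. Differentiating in a zero-sum direction $v\ne0$ and pairing with $v$ gives

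$$v^\top pv-\tau\sum_s\frac{q(s)v(s)^2}{\pi(s)^2}<0,$$

because $v^\top pv=\frac12(\sum_sv(s))^2=0$. The implicit function theorem shows that the equilibrium is analytic, so Theorem 4.1 applies.

For $\Omega(\pi)=\mathrm{KL}(\pi\|q)$, the equilibrium satisfies $\pi\propto qe^{p\pi/\tau}$. Let response 1 beat every other response with probability $t$, and let all other pairs tie. Then $(p\pi)(1)-(p\pi)(s)=t-\frac12$ for $s\ne1$, and

$$\frac{\pi(1)}{1-\pi(1)}=\frac{q(1)}{1-q(1)}\,e^{(t-1/2)/\tau}.$$

This is not algebraic in $t$, so the rule is not semialgebraic and has no recursive sampler. □
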